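# First-Order LTLf Synthesis with Lookback beyond Bounded Strategies: Arithmetic Properties of Nonzero Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winkler's synthesis procedure for LTLf modulo theories with lookback is complete for properties that can be realized within a fixed number of steps. For polynomial arithmetic over unbounded integer, rational and real variables, we replace this condition by a numerical one. The *margin* of a property measures the tolerance at which its realizability changes. The tolerance of an atom is relative to the size of its variables and, if it uses lookback, of all stored variables.

We give a sound procedure that terminates on every property of nonzero margin, with a controller or a counter-strategy. No bound on the strategy length is assumed, and the controllers win in a number of steps logarithmic in the magnitude of the inputs. A realizable property of margin zero can still be synthesized up to any positive tolerance. If the coefficients vary independently, including the constant terms and those of suitable powers of absolute values, margin zero occurs only on a closed null set. In contrast, bounded realizability can miss an open set of realizable properties. Finally, completeness is impossible at margin zero, for absolute tolerances, and for tolerances relative to the variables of an atom alone.

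## 1 Introduction

In reactive synthesis, an agent and an environment take turns assigning values to their variables, and one looks for an agent strategy that enforces a temporal property. For LTL over finite traces (LTLf), this amounts to a reachability game on a finite automaton [6]. In LTLf modulo theories [11], atoms are first-order constraints. With *lookback*, they may also mention the previous value $\bar v$ of a variable $v$. The game then has infinitely many configurations, and realizability is undecidable.

Winkler [27] gave a synthesis procedure for this logic that iterates a symbolic controllable preimage. Her main theorem shows that it is sound, and complete for *bounded* realizability, where one number of steps suffices against every environment. She asks whether this restriction can be lifted. It excludes very simple properties:

**Example 1.** A service starts with a load $x$ chosen by the environment, and the agent must provide a capacity $y\ge x$. The capacity can be at most halved in one step, and it must eventually come down to one unit. Over the non-negative rationals this reads
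$$\psi_1=(y-x\ge0)\ \wedge\ \mathsf X_{\mathsf w}\mathsf G\,(2y-\bar y\ge0)\ \wedge\ \mathsf F\,(1-y\ge0).$$
Repeated halving realizes $\psi_1$. It takes about $\log_2x$ steps, so $\psi_1$ is not boundedly realizable.

In this paper we answer the question for arithmetic. The restriction cannot be dropped outright, but it can be dropped for every property that does not lie exactly on the border of realizability. Our approach evaluates atoms in floating-point arithmetic, with finitely many mantissa bits and unbounded exponents. All stored variables share one exponent, so a configuration consists of finite data and a single natural number. The winning region of this game can be computed exactly, even when preimage iteration diverges. Rounding errors do not accumulate, because each atom is rounded afresh from the actual values of two consecutive instants.

We make three contributions.

1. We give a sound procedure that terminates on all arithmetic properties of nonzero margin (Def. 2), whether realizable or not. Its controllers win in logarithmic time. Every realizable arithmetic property can be synthesized up to any positive tolerance (Thm. 1).
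2. In every *full* family of properties (Def. 6), almost all coefficient vectors have nonzero margin (Thm. 2). Apart from the time bound and the counter-strategies, both results extend to infinite traces (Thm. 3).
3. Already for linear atoms, no sound procedure is complete at margin zero, or for positive margin under two finer notions of tolerance (Thm. 4 and Cor. 1).

Winkler's theorem applies to arbitrary theories, whereas ours concerns arithmetic. Over linear arithmetic the two procedures can run side by side, which strictly enlarges the class on which completeness is guaranteed. Ours also covers nonlinear integer arithmetic, where the satisfiability tests of [27] are undecidable.

After discussing related work, we fix notation in Sec. 2. Sec. 3 develops the procedure, Sec. 4 determines its reach, and Sec. 5 concludes. Three proofs are given in the appendix.

**Related work.** Known decidable cases restrict the properties. They exclude lookback [22], allow only order or periodicity constraints, or bound the dependencies created by lookback [2, 27]. For general arithmetic games there are incomplete methods based on acceleration [12, 13] and on abstraction refinement [1, 21]. Chatterjee et al. [5] search for ranking certificates within templates and prove this search semi-complete. These methods solve many unbounded instances, including some with exact counters that have margin zero. To our knowledge, none is known to terminate on almost all instances.

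Weakening atoms by a tolerance is the idea behind δ-decidability for bounded real formulas [10], and the margin is a variant of the robustness degree of [8]. That robustness can restore decidability goes back at least to Fränzle [9]. The closest synthesis result is Liu's [15], which is complete for robustly realizable LTL control problems on *compact* state and input sets, where a finite abstraction suffices. On unbounded domains, robust instances have been decided for linear recurrences and single linear loops [18, 19], with full-measure results in [18]. These problems have no alternation between players.

Logarithmic quantization has been used to abstract control systems [20]. Floating-point rounding alone does not give decidability: with a separate exponent for each variable, reachability is undecidable even for linear loops [14]. Our strategy extraction adapts ideas from pushdown games and two-way automata [24, 25].

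## 2 Background

**Arithmetic properties.** The finite set of variables $V=X\uplus Y$ is split between the environment ($X$) and the agent ($Y$). Each variable is Boolean or numeric. A numeric variable ranges over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, or over the non-negative part of one of these.

An *arithmetic atom* $a$ has the form $p_a>0$ or $p_a\ge0$, written $p_a\rhd0$. Here $p_a$ is a polynomial in numeric variables, their lookbacks, and the absolute values of both. We write $\|p_a\|_1$ for the sum of the absolute values of its coefficients. Coefficients are real, and rational whenever they are the input of an algorithm.

A *discrete literal* is a possibly negated Boolean variable, or a possibly negated congruence between integer polynomials in integer variables. It may use lookback. We fix a common multiple $M\ge1$ of all moduli.

An *arithmetic property* is built from $\top$, $\bot$, arithmetic atoms and discrete literals using $\wedge,\vee,\mathsf X,\mathsf X_{\mathsf w},\mathsf U,\mathsf R$. The operators $\mathsf F,\mathsf G$ are the usual abbreviations. Equalities and negated comparisons can be rewritten into this form. All connectives are monotone, so weakening the atoms weakens the property.

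A trace is a sequence of assignments $\alpha_0,\dots,\alpha_{\ell-1}$. At instant $i$, atoms are evaluated on the *step* $w$ given by $w(v)=\alpha_i(v)$ and $w(\bar v)=\alpha_{i-1}(v)$. Temporal operators have their standard meaning on nonempty finite traces. We let $\alpha_{-1}$ assign $0$ or false to every variable. This convention is irrelevant for the *well-formed* properties of [27], which evaluate no lookback at instant $0$.

**Reactive synthesis.** At each instant the environment assigns $X$, and then the agent assigns $Y$.

**Definition 1.** A *strategy* maps nonempty sequences of $X$-assignments to $Y$-assignments. It *realizes* $\psi$ if every infinite play that follows it has a nonempty prefix satisfying $\psi$. If these prefixes can be chosen of uniformly bounded length, $\psi$ is *boundedly realizable*. A *counter-strategy* for $\psi$ maps traces to $X$-assignments so that no nonempty prefix of a play following it satisfies $\psi$.

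A counter-strategy witnesses unrealizability. By [27, Thm. 2], some finite stage of the preimage iteration succeeds on a well-formed property if and only if the property is boundedly realizable.

**Regular relations.** Consider a relation whose arguments are natural numbers and items from fixed finite sets. We call it *regular* if, for each choice of the finite items, it is definable in monadic second-order logic (MSO) over $(\mathbb N,<)$. A function is regular if its graph is.

For finite $K$, a subset of $K\times\mathbb N$ is a tuple of subsets of $\mathbb N$. So MSO can quantify over such sets, and it can express transitive closure and well-foundedness of relations on $K\times\mathbb N$. We use three consequences of Büchi's theorem [4, 23].

* **(B1)** An MSO formula can be effectively translated into a Büchi automaton accepting the encodings of its models. In particular, MSO sentences are decidable.
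* **(B2)** For a satisfiable formula with free set variables, one can compute a solution consisting of ultimately periodic sets. Such sets are MSO-definable.
* **(B3)** For every regular relation there are $T,P\ge1$ with the following property. If two consecutive elements of $\{0,e_1,\dots,e_r\}$ differ by at least $T$, then widening this gap by $P$ does not change whether $(e_1,\dots,e_r)$ is in the relation.

Fact (B3) holds because, in a deterministic ω-automaton for the relation, the effect of $j$ blank letters is ultimately periodic in $j$.

## 3 Reactive synthesis approach

Fix an arithmetic property $\psi$. We attach the following data to it:

* a set $L\subseteq V$ of numeric *stored* variables, containing every variable whose lookback occurs in an arithmetic atom;
* for each arithmetic atom $a$, a *degree* $k_a\ge\max(1,\deg p_a)$;
* for each arithmetic atom $a$, a *scope* $S_a\subseteq V\cup\bar L$ of numeric variables that contains the variables of $p_a$, and contains **all or none** of $\bar L=\{\bar v\mid v\in L\}$.

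Every property has such data, and by default we take the least choice. They determine only how tolerances are measured. For a set $S$ of numeric variables, let $\|w\|_S=\max(\{1\}\cup\{|w(z)|:z\in S\})$.

**Definition 2 (Margin).** The *value* of an arithmetic atom $a$ on a step $w$ is
$$\mathrm{val}_a(w)=p_a(w)\,/\,\|w\|_{S_a}^{k_a}.$$
For a *tolerance* $t\in\mathbb R$, the property $\psi[t]$ results from replacing each arithmetic atom $a$ by $\mathrm{val}_a+t\rhd0$. The *margin* of $\psi$ is
$$\mu(\psi)=\sup\{s\mid\psi[-s]\text{ is realizable}\}\in[-\infty,\infty].$$

The property $\psi[0]$ is equivalent to $\psi$, and $\psi[t]$ implies $\psi[t']$ for $t\le t'$. Hence $\psi[t]$ is realizable for $t>-\mu(\psi)$ and unrealizable for $t<-\mu(\psi)$.

**Example 2.** For $\psi_1$, let the agent start with $y=2\max(1,x)$ and play $y=0.6\,\bar y$ until $y\le0.9$. Where they are needed, the three atoms have values at least $0.5$, $0.18$ and $0.1$. Thus $\mu(\psi_1)\ge0.1$.

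We now round the values of atoms. Fix a *precision* $n\in\mathbb N$, and let $\mathrm{trunc}$ round towards zero. For a set $S$ of numeric variables, define the *exponent* and the *mantissas*
$$e_S(w)=\lfloor\log_2\|w\|_S\rfloor,\qquad m_S(w,z)=\mathrm{trunc}\big(2^{\,n-e_S(w)}w(z)\big)\quad(z\in S\cup\{1\}),$$
where $w(1)=1$. All mantissas have absolute value below $2^{n+1}$, and at least one has absolute value at least $2^n$. Moreover, for $S=S'\cup S''$ and $z\in S'\cup\{1\}$,
$$e_S=\max(e_{S'},e_{S''}),\qquad m_S(w,z)=\mathrm{trunc}\big(2^{\,e_{S'}-e_S}\,m_{S'}(w,z)\big).\tag{1}$$
The second identity holds since $\mathrm{trunc}(\mathrm{trunc}(r)/2^j)=\mathrm{trunc}(r/2^j)$ for $j\in\mathbb N$.

Let $\tilde p_a$ be the homogenization of $p_a$ to degree $k_a$, with an extra coordinate for the constant $1$. Put $f_a(u)=\tilde p_a(u/\|u\|_\infty)$ for $u\neq0$, and $f_a(0)=0$. Then $f_a$ is invariant under positive scaling, and $\mathrm{val}_a(w)=f_a(1,w|_{S_a})$.

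**Definition 3 (Rounded property).** The property $\psi\langle n,t\rangle$ results from $\psi$ by replacing each arithmetic atom $a$ by the condition $f_a(m_{S_a}(w,\cdot))+t\rhd0$.

The variables of $\psi\langle n,t\rangle$ keep their original domains. Let $\varepsilon_n=2^{1-n}\max_ak_a\|p_a\|_1$, or $0$ if there are no arithmetic atoms.

**Lemma 1.** *On every trace, $\psi[t-\varepsilon_n]$ implies $\psi\langle n,t\rangle$, which in turn implies $\psi[t+\varepsilon_n]$.*

*Proof.* Fix an atom $a$ with scope $S$ and a step $w$. Let $u=2^{n-e_S(w)}(1,w|_S)$ and $m=m_S(w,\cdot)$. In the maximum norm, $\|u\|\ge2^n$ and $\|u-m\|\le1$. Hence
$$\Big\|\frac u{\|u\|}-\frac m{\|m\|}\Big\|\le\frac{\|u-m\|+\big|\|m\|-\|u\|\big|}{\|u\|}\le2^{1-n}.$$
At these two points, each monomial of $\tilde p_a$ is a product of $k_a$ factors in $[-1,1]$, and corresponding factors differ by at most $2^{1-n}$. So $|\mathrm{val}_a(w)-f_a(m)|\le\varepsilon_n$. The claim follows by monotonicity. ∎

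From now on in this section, $t$ and all coefficients are rational. Regard the atoms and literals of $\psi$ as propositions, and take a DFA accepting exactly the nonempty words that satisfy the resulting LTLf formula [6].

The *tag* of a Boolean variable is its value, and that of an integer variable is its residue modulo $M$. The *code* of an assignment to $X$ or $Y$ lists all tags and, for each numeric variable $v$, its mantissa and exponent with respect to $S=\{v\}$.

The set of codes is regular. Indeed, for $e>n+M$, a mantissa $m$ occurs with exponent $e$ exactly if $2^n\le|m|<2^{n+1}$ and its sign is allowed. For an integer variable it then occurs with every residue. The finitely many cases with $e\le n+M$ can be listed.

Each code has a *canonical* assignment, which gives every numeric variable the value of least magnitude compatible with the code. We order codes by their largest exponent and then lexicographically. This is a regular well-order.

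The *configuration* of a trace with last assignment $\alpha$ is the pair $(\kappa,e_L(\alpha))$. Here $\kappa$ consists of:

* the DFA state reached when atoms are evaluated as in $\psi\langle n,t\rangle$;
* the tags of $\alpha$;
* the mantissas $m_L(\alpha,v)$ for $v\in L$.

Thus configurations lie in $K\times\mathbb N$ for a finite set $K$. Let $c_0$ be the configuration of the empty trace, taking $\alpha=\alpha_{-1}$. Let $\mathit{Fin}\subseteq K\times\mathbb N$ consist of the pairs with an accepting state. A trace satisfies $\psi\langle n,t\rangle$ exactly if its configuration is in $\mathit{Fin}$.

**Lemma 2.** *One can compute a regular function $\mathit{next}$ with the following property. If a trace with configuration $c$ is extended by an input with code $\xi$ and an output with code $\zeta$, the new configuration is $\mathit{next}(c,\xi,\zeta)$.*

*Proof.* Every scope is a union of singletons from $V$ and possibly the whole of $\bar L$. The exponents and mantissas of these parts are given by $\xi$, $\zeta$ and $c$. The constant $1$ is covered by the part $\emptyset$, with exponent $0$ and mantissa $2^n$.

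By (1), these data determine the mantissas of each scope, and hence the truth values of the rounded atoms. The tags determine the discrete literals, so the next DFA state is determined. Applying (1) to $L$ gives the rest of the new configuration. We use the same computation to define $\mathit{next}$ on all of $K\times\mathbb N$.

A mantissa shifted by more than $n$ places becomes $0$. So the computation depends only on finite data and on comparisons $e-e'\le j$ with $|j|\le n+1$, where $e,e'$ are given exponents or $0$. The new exponent is a maximum of such numbers. All of this is definable in $(\mathbb N,<)$. ∎

**Definition 4 (Winning region).** For $Z\subseteq K\times\mathbb N$, let
$$\mathit{Pre}(Z)=\{c\mid\forall\xi\,\exists\zeta.\ \mathit{next}(c,\xi,\zeta)\in Z\}.$$
Let $\mathit{Win}$ be the least fixpoint of $Z\mapsto\mathit{Fin}\cup\mathit{Pre}(Z)$.

This is the controllable preimage of [6, 27], applied to rounded configurations. Reaching the fixpoint may take transfinitely many iterations. Nevertheless $\mathit{Win}$ is regular, since
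$$c\in\mathit{Win}\iff\forall Z.\ \big(\mathit{Fin}\cup\mathit{Pre}(Z)\subseteq Z\ \to\ c\in Z\big).\tag{2}$$

**Definition 5 (Controller).** A *controller* is a strategy that stores the current configuration, computes an output code by a regular function of this configuration and the input code, and emits the canonical assignment.

A strategy realizes a property *in logarithmic time* if it realizes the property and there is a constant $C$ such that the following holds for all $B\ge1$. Every finite play of the strategy with inputs of magnitude at most $B$, in which no proper prefix satisfies the property, has length at most $C(1+\log_2B)$.

By (B3), a controller only has to compare exponents and their differences with constants and compute their residues. We can now state the main result.

**Theorem 1.** *For arithmetic properties $\psi$ with rational coefficients, there is a procedure such that:*

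1. *If it terminates, it returns a controller that realizes $\psi$ in logarithmic time, or a counter-strategy for $\psi$.*
2. *It terminates whenever $\mu(\psi)\ne0$, at the latest at the first precision $n$ with $2\varepsilon_n<|\mu(\psi)|$.*

*Moreover, without any assumption on the margin:*

3. *Given a rational $\delta>0$, one can compute a controller that realizes $\psi[\delta]$ in logarithmic time, or a counter-strategy for $\psi$. In particular, a controller is obtained whenever $\psi$ is realizable, boundedly or not.*

Formula (2) identifies the winner but does not yet give a controller. The agent has to make progress inside $\mathit{Win}$, and the order in which configurations enter the fixpoint need not be regular. The next lemma provides a substitute for this order. It is proved in the appendix.

**Lemma 3.** *Let $\Phi$ be an operator on subsets of $K\times\mathbb N$ such that $c\in\Phi(Z)$ is given by an MSO formula. One can compute an MSO definition of sets $\mathit{Sel}(A,c)\subseteq K\times\mathbb N$, where $A$ is a fixed-length tuple of subsets of $\mathbb N$, with the following property.*

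*Let $\rho$ map a set $W\subseteq K\times\mathbb N$ to ordinals, and put $W_{<\lambda}=\{c\in W\mid\rho(c)<\lambda\}$. Then there is an $A$ such that for all $c$ and $\lambda$,*
$$c\in\Phi(W_{<\lambda})\quad\Longrightarrow\quad c\in\Phi(\mathit{Sel}(A,c))\ \text{ and }\ \mathit{Sel}(A,c)\subseteq W_{<\lambda}.$$

**Lemma 4.** *Given $n$ and $t$, one can compute a controller that realizes $\psi\langle n,t\rangle$ in logarithmic time, or a counter-strategy for $\psi\langle n,t\rangle$.*

*Proof.* By (2) and (B1), we can decide whether $c_0\in\mathit{Win}$.

*The counter-strategy.* Suppose $c_0\notin\mathit{Win}$. Each $c\notin\mathit{Win}$ lies outside $\mathit{Fin}$ and has an input code $\xi$ with $\mathit{next}(c,\xi,\zeta)\notin\mathit{Win}$ for all $\zeta$. The least such $\xi$ is a regular function of $c$. Playing its canonical assignment is a counter-strategy.

*The controller.* Suppose $c_0\in\mathit{Win}$. Let $\Phi(Z)=\mathit{Fin}\cup\mathit{Pre}(Z)$ and $W=\mathit{Win}$. Let $\rho(c)$ be the stage at which $c$ enters the transfinite iteration of $\Phi$, so that $c\in\Phi(W_{<\rho(c)})$. Write $c\succ_Ac'$ if $c\in W$ and $c'\in\mathit{Sel}(A,c)$. By Lemma 3, some $A$ satisfies both of the following:

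* every $c\in W$ has $c\in\Phi(\mathit{Sel}(A,c))$ and $\mathit{Sel}(A,c)\subseteq W$;
* there is no infinite chain $c\succ_Ac'\succ_Ac''\succ_A\cdots$.

These are MSO conditions on $A$, so by (B2) we can compute an ultimately periodic solution. The resulting relation $\succ$ is regular.

At $c\in W\setminus\mathit{Fin}$ with input code $\xi$, the controller chooses the least $\zeta$ with $c\succ\mathit{next}(c,\xi,\zeta)$. Such a code exists by the first condition. Elsewhere it gives a fixed output. By the second condition, every play reaches $\mathit{Fin}$.

*Growth in one step.* The controller's next configuration is a regular function of $c$ and $\xi$. Take $T',P'$ from (B3) for its graph, and let $\Delta=T'+P'$. The new exponent exceeds the largest exponent in $c$ and $\xi$ by at most $\Delta$. Otherwise, narrowing the top gap by $P'$ would give a second value for the same arguments.

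*Length of plays.* The transitive closure $\succ^+$ is regular and has no infinite chain. Take $T,P$ from (B3) for it. We claim that
$$(\kappa,e)\succ^+(\kappa,e+d)\quad\text{is impossible if }e\ge T,\ d\ge0\text{ and }P\mid d.\tag{3}$$
Indeed, widening the gap between $0$ and $e$ would give $(\kappa,e+jd)\succ^+(\kappa,e+(j+1)d)$ for all $j$, an infinite chain.

Consider a play of length $\ell$ with inputs bounded by $B$ and no satisfying proper prefix. Its configurations $c_i=(\kappa_i,e_i)$ form a chain $c_0\succ\dots\succ c_\ell$. With $H=\max(T,\lfloor\log_2B\rfloor)$, we have $e_0=0$ and $e_{i+1}\le\max(e_i,H)+\Delta$.

Call $i$ a *record* if $e_i$ exceeds $H$ and all earlier exponents. By (3), no two records agree in both $\kappa_i$ and $e_i\bmod P$. So there are at most $|K|P$ records, and all exponents are at most $H+\Delta|K|P$. The $c_i$ are distinct, so
$$\ell<|K|\,(H+\Delta|K|P+1).$$
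This is the required bound. ∎

*Proof of Theorem 1.* The procedure runs through $n=0,1,2,\dots$ and applies Lemma 4 twice.

* If it obtains a controller for $\psi\langle n,-\varepsilon_n\rangle$, it returns this controller.
* If it obtains a counter-strategy for $\psi\langle n,\varepsilon_n\rangle$, it returns this counter-strategy.

By Lemma 1,
$$\psi[-2\varepsilon_n]\ \Rightarrow\ \psi\langle n,-\varepsilon_n\rangle\ \Rightarrow\ \psi\ \Rightarrow\ \psi\langle n,\varepsilon_n\rangle\ \Rightarrow\ \psi[2\varepsilon_n].$$
Realization in logarithmic time passes to weaker properties, and counter-strategies pass to stronger ones. This proves item 1.

If $\mu(\psi)>2\varepsilon_n$, then $\psi[-2\varepsilon_n]$ is realizable, so the first test succeeds. If $\mu(\psi)<-2\varepsilon_n$, then $\psi[2\varepsilon_n]$ is unrealizable, so the second succeeds. This proves item 2.

For item 3, choose $n$ with $2\varepsilon_n\le\delta$ and apply Lemma 4 to $\psi\langle n,\varepsilon_n\rangle$. ∎

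Using $t\pm\varepsilon_n$ in place of $\pm\varepsilon_n$, the same procedure solves $\psi[t]$ for every rational tolerance $t$, except possibly the single value $-\mu(\psi)$.

Margin zero does occur in natural properties. An equality becomes unsatisfiable under negative tolerance, so a realizable property that forces the agent to meet one has margin zero. An instance is [27, Ex. 9]. For such properties our guarantee is item 3 only. As in δ-decidability, disequalities become trivially true under positive tolerance.

## 4 Decidability

Thm. 1 decides realizability for properties of nonzero margin. We show that this covers almost all coefficients, extend the result to infinite traces, and then establish its limits.

**Generic coefficients.** We fix the shape of a property and let its coefficients vary.

**Definition 6.** A *family* fixes the temporal structure, the discrete literals and the set $L$. For each arithmetic atom $a$ it fixes the comparison, the degree, the scope and a set of monomials. Each monomial of each atom has its own real coefficient. If there are $D$ coefficients, this defines a property $\psi_\theta$ for each $\theta\in\mathbb R^D$.

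The family is *full* if the monomials of each atom $a$ include $1$ and $|z|^{k_a}$ for every $z\in S_a$.

If $k_a$ is even or $z$ is non-negative, the ordinary power $z^{k_a}$ serves as $|z|^{k_a}$. For a linear atom over signed variables, fullness lets the coefficient of $z$ depend on the sign of $z$. Every arithmetic property belongs to a full family, since monomials can be added with coefficient zero.

**Theorem 2.** *Consider a full family with $D$ coefficients.*

1. *The set $\{\theta\mid\mu(\psi_\theta)=0\}$ is closed and has Lebesgue measure zero.*
2. *Fix $\theta^0\in\mathbb Q^D$, a rational $h>0$ and an integer $J\ge1$. Draw $\theta$ uniformly from $\theta^0+h\{0,\dots,J-1\}^D$. With probability at least $1-D/J$ we have $|\mu(\psi_\theta)|\ge h/2$, and then the procedure of Thm. 1 terminates on $\psi_\theta$.*

*Proof.* Write $\mu(\theta)$ for $\mu(\psi_\theta)$. If $D=0$, the margin is infinite and there is nothing to prove.

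A monomial of $a$ has absolute value at most $\|w\|_{S_a}^{k_a}$. So replacing $\theta$ by $\theta'$ changes each value by at most $\|\theta-\theta'\|_1$. It follows that $\mu(\theta')\ge\mu(\theta)-\|\theta-\theta'\|_1$. Thus $\mu$ is either infinite everywhere, in which case we are done, or finite and continuous.

Let $d\in\{0,1\}^D$ indicate the monomials required by fullness. Adding $sd$ to $\theta$, with $s\ge0$, increases $p_a(w)$ by
$$s\Big(1+\sum_{z\in S_a}|w(z)|^{k_a}\Big)\ \ge\ s\,\|w\|_{S_a}^{k_a}.$$
Every value therefore increases by at least $s$, and
$$\mu(\theta+sd)\ge\mu(\theta)+s.\tag{4}$$
The zero set of $\mu$ is closed, and by (4) it meets each line of direction $d$ at most once. By Fubini's theorem it is null.

For item 2, partition the grid into maximal progressions with difference $hd$. The first point of each progression has some coordinate at its least value, so there are at most $DJ^{D-1}$ progressions. By (4), each contains at most one point with $|\mu|<h/2$. The grid has $J^D$ points, which gives the bound. ∎

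The counting argument is in the spirit of the isolation lemma [17]. The grid can be placed in an arbitrarily small neighbourhood of any given coefficient vector. Bounded realizability has no such genericity:

**Example 3.** In a trace satisfying $\psi_1[0.1]$ with initial load $x\ge1$, the first capacity is at least $0.9x$. Whenever $\bar y\ge1$ we have $y\ge0.45\,\bar y$, and eventually $y\le10/9$. So the trace has length $\Omega(\log x)$.

Give each atom of $\psi_1$ a constant term and let all coefficients vary. This is a full family of linear properties. Every member at $\ell_1$-distance less than $0.1$ from $\psi_1$ has positive margin by Ex. 2, and implies $\psi_1[0.1]$. On this open set our procedure always returns a controller, while no property in it is boundedly realizable. The example also shows that the logarithmic bound in Thm. 1 is optimal.

**Infinite traces.** Arithmetic properties can also be read as LTL properties of infinite traces. A strategy then realizes a property if all its infinite plays satisfy it. The margin is defined as before.

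**Theorem 3.** *Thms. 1 and 2 hold over infinite traces, with the time bound omitted and counter-strategies replaced by the verdict "unrealizable".*

The proof, given in the appendix, replaces the DFA by a parity automaton and applies Lemma 3 once for each priority.

**Limits.** Our tolerances are relative, and an atom with lookback is measured against all stored variables. The next result shows that neither feature can be given up.

**Theorem 4.** *Let $\delta=10^{-4}$, and modify Def. 2 in one of two ways:*

* *(a) replace $\|w\|_{S_a}$ by $1$; or*
* *(b) let each scope consist only of the variables of its atom.*

*In either case, from a two-counter machine one can compute a well-formed property $\psi$ with linear atoms, over any one of $\mathbb Z,\mathbb Q,\mathbb R$, such that $\psi[-\delta]$ is realizable if the machine runs forever, and $\psi[\delta]$ is unrealizable if it halts.*

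The proof is in the appendix. Its main ingredient is a bisection game in which the environment cancels the errors accumulated by the agent.

**Corollary 1.** *No sound procedure confirms realizability for all linear properties whose margin in sense (a) or (b) is at least $\delta$. Nor does any sound procedure do so for all realizable linear properties of margin zero in the sense of Def. 2.*

*Proof.* A procedure of the first kind would semi-decide non-halting of two-counter machines, which is impossible [16]. Realizable properties have non-negative margin. So a procedure of the second kind, run alongside that of Thm. 1, would semi-decide realizability of linear properties. But the property in Thm. 4 is realizable exactly if the machine does not halt. ∎

## 5 Conclusion

For arithmetic properties of nonzero margin, the bound on the strategy length in Winkler's completeness theorem can be removed, and unrealizability can be detected as well. These properties have full measure in every full family. On the remaining properties no sound procedure is complete, although the realizable ones can be synthesized up to any positive tolerance.

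Two questions remain open. First, we have not optimized the running time, and a direct algorithm for the rounded game would be preferable to a general MSO procedure. Second, for signed variables and odd degree, Thm. 2 uses absolute values. We do not know whether it holds without them.

## A Proofs

### Proof of Lemma 3

Encode a pair $(Z,c)$ as an infinite word. Its letter at position $j$ lists the elements of $Z$ with exponent $j$, as a subset of $K$, and carries the mark $\kappa$ if $c=(\kappa,j)$. By (B1), some Büchi automaton accepts exactly the encodings of pairs with $c\in\Phi(Z)$.

*Definition of Sel.* The tuple $A$ encodes three partial tables at each position $j$:

* $\mathit{at}_j(\kappa)$ is a transition whose letter has mark $\kappa$;
* $\mathit{left}_j(s)$ is a transition with an unmarked letter and target $s$;
* $\mathit{right}_j(s)$ is a transition with an unmarked letter and source $s$.

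There are finitely many such tables, so a fixed number of sets suffices.

Given $c=(\kappa,e)$, build a sequence of transitions as follows. At position $e$, use $\mathit{at}_e(\kappa)$. At $j<e$, use $\mathit{left}_j(s)$, where $s$ is the source of the transition at $j+1$. At $j>e$, use $\mathit{right}_j(s)$, where $s$ is the target of the transition at $j-1$.

If all these entries exist, $\mathit{Sel}(A,c)$ is the set listed by their letters. Otherwise it is empty. The sequence is determined by local conditions, so $\mathit{Sel}$ is MSO-definable.

*Choice of A.* Consider runs over intervals of positions whose letters list only elements of $W$. The *cost* of such a run is the least $\lambda$ such that all listed elements lie in $W_{<\lambda}$. Passing to a subinterval does not increase the cost. An entry below is left undefined if it has no candidate.

For $\mathit{left}_j(s)$, take a cheapest unmarked run over positions $0,\dots,j$ from an initial state to $s$, and use its last transition. Deleting that transition leaves a candidate of no greater cost at $j-1$, if $j>0$. By induction, following the left tables from $(s,j)$ leads back to an initial state along a run of at most that cost.

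For $\mathit{right}_j(s)$, consider the cheapest unmarked accepting runs from $s$ over positions $j,j+1,\dots$. Among them, take one that enters an accepting state after the fewest transitions (at least one), and use its first transition.

When we follow the right tables, the least cost never increases, so it is eventually constant. From then on, the number of transitions to an accepting state strictly decreases until such a state is entered. The resulting run is therefore accepting, and its cost is at most the least cost at $(s,j)$.

Finally, for $c=(\kappa,e)$, let $\lambda_c$ be least with $c\in\Phi(W_{<\lambda_c})$, if such an ordinal exists. Take an accepting run on the encoding of $(W_{<\lambda_c},c)$, and let $\mathit{at}_e(\kappa)$ be its transition at $e$. The parts of this run before and after $e$ are candidates of cost at most $\lambda_c$.

Hence the sequence built for $c$ is an accepting run from an initial state, of cost at most $\lambda_c$. It reads the encoding of $(\mathit{Sel}(A,c),c)$. Thus $c\in\Phi(\mathit{Sel}(A,c))$ and $\mathit{Sel}(A,c)\subseteq W_{<\lambda_c}$. ∎

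### Proof of Theorem 3

Lemma 1 and the proof of Thm. 2 depend on the temporal semantics only through monotonicity. So it suffices to decide realizability of $\psi\langle n,t\rangle$, and to compute a controller when it is realizable.

Replace the DFA by a deterministic parity automaton that accepts if the least recurring priority is even. A configuration inherits the priority of its state. By Lemma 2, realizability means that the agent wins from $c_0$ in the parity game with moves
$$c\to(c,\xi)\to\mathit{next}(c,\xi,\zeta),$$
where the intermediate vertices have an even priority larger than all others.

We use the signature theorem for parity games with finitely many priorities on arbitrary graphs [7, 26]. It labels the agent's winning vertices with tuples $\sigma$ of ordinals, with one component for each odd priority. Let $\sigma_i$ consist of the components up to $i$, ordered lexicographically. From a winning vertex of priority $i$, the agent can force the next vertex to be winning and $\sigma_i$ not to increase. If $i$ is odd, it can force a strict decrease.

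Let $W$ be the set of winning configurations. Applying this fact to two consecutive moves shows that each $c\in W$ of priority $i$ lies in
$$\mathit{Pre}\big(\{c'\in W\mid\sigma_i(c')\le\sigma_i(c)\}\big),$$
with strict inequality for odd $i$. Apply Lemma 3 with $\Phi=\mathit{Pre}$ and $\rho=\sigma_i$, read as an ordinal, to obtain a tuple $A_i$ for each priority. Draw an edge from each $c\in W$ of priority $i$ to every element of $\mathit{Sel}(A_i,c)$. If the agent wins, then:

1. $c_0\in W$;
2. every $c\in W$ of priority $i$ has $c\in\mathit{Pre}(\mathit{Sel}(A_i,c))$ and $\mathit{Sel}(A_i,c)\subseteq W$;
3. every infinite path satisfies the parity condition.

For the last item, if the least recurring priority $i$ were odd, then $\sigma_i$ would eventually never increase and would decrease infinitely often.

Conversely, any $W$ and $(A_i)_i$ satisfying 1–3 give a winning strategy: choose the least output code that follows an edge.

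All three conditions are MSO-expressible. Indeed, 3 fails exactly if, for some odd $i$, there is a nonempty set of priority-$i$ configurations each of which has a nonempty path back into the set through priorities at least $i$. So (B1) decides whether a solution exists. If one does, (B2) yields an ultimately periodic solution, whose strategy is a controller. ∎

### Proof of Theorem 4

The machine starts with both counters zero. Each non-halting state has one instruction, which either increments a counter, or tests it for zero and decrements it if it is nonzero. One player simulates the machine and the other may challenge a step, as in undecidability proofs for timed games [3].

**The game.** At every instant the agent assigns the registers $g_1,g_2,o_1,o_2,\mathit{lo},\mathit{mid},\mathit{hi},r$. A move is described by constraints $u\le v+d$, where $u,v$ are registers, lookbacks of registers or $0$, and $d\in\{-2,\dots,2\}$. An equation stands for two constraints. Every move includes $0\le u$ for each register $u$, and registers not mentioned are otherwise free.

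The environment makes its choices with Boolean inputs. The agent's move at the same instant already follows that choice.

*Start.* The agent sets $g_1=g_2=1$. It also sets the timer $r$, subject to a lower bound from the environment that is described below. A counter value $i$ is meant to be represented by $2^i$.

*Simulation step.* The agent wins if $\bar r\le0$. Otherwise it must execute the current instruction, and it has no such move in the halting state. The move requires $r=\bar r-1$ and $o_j=\bar g_j$ for $j=1,2$. A test of counter $j$ also requires $\bar g_j\le1$ on the zero branch and $\bar g_j\ge2$ on the other.

Let $f_j\in\{1,2,\frac12\}$ be the factor by which $g_j$ should have changed. The environment now either continues the simulation, or picks $j$ and starts the ratio test on $(o_j,g_j)$ or the power test on $g_j$.

*Ratio test.* Two lengths are decreased by $d$ and $d'$ in each move. The agent wins if both are $0$ after some positive number of moves.

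* For $(o_j,g_j)$, the pair $(d,d')$ is $(1,1)$, $(1,2)$ or $(2,1)$, chosen so that $d'/d=f_j$.
* For the *halves* $\mathit{mid}-\mathit{lo}$ and $\mathit{hi}-\mathit{mid}$, we take $d=d'=1$. Each move raises $\mathit{lo}$ by $1$, lowers $\mathit{hi}$ by $1$ and preserves $\mathit{mid}$.

*Power test.* The first move sets $\mathit{lo}=0$ and $\mathit{hi}=\bar g_j$. In each subsequent round, the agent wins if $\overline{\mathit{hi}}=\overline{\mathit{lo}}+1$. Otherwise it preserves $\mathit{lo},\mathit{hi}$ and picks $\mathit{mid}$. The environment then either starts the ratio test on the halves, or selects one half. In the latter case, one move copies the endpoints of that half to $\mathit{lo},\mathit{hi}$, and the next round begins.

**Claim A.** *If the machine runs forever, the agent wins from every initial $r\in\mathbb N$, using only natural numbers and meeting all constraints exactly.*

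The agent simulates the machine faithfully and picks exact midpoints. It then wins every test. If no test is started, the timer reaches $0$.

**Claim B.** *Suppose the machine halts after $N$ steps and initially $r\ge2(N+1)$. Then the environment can prevent a win, even if the agent uses real values and may violate each constraint by $\eta=0.01$.*

*Ratio test.* Suppose the agent wins after $q\ge1$ moves. Each move changes a length with error at most $2\eta$, and the final check has error at most $\eta$. So the initial lengths lie in $qd\,[0.97,1.03]$ and $qd'\,[0.97,1.03]$. They are positive, and the ratio of the second to the first lies in $(d'/d)[0.9,1.1]$. In the case of halves, each is between $0.45$ and $0.55$ times their sum. We call positive halves with this last property *balanced*.

*Power test.* Let $I_i=2^i[0.8,1.25]$ for $i\in\mathbb N$. We show that the environment can prevent a win if the tested value $g$ lies in no $I_i$. If $g\le0$, the agent can neither win in the first round nor pass a ratio test there. So let $g>0$.

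Let $\ell_i$ be $\mathit{hi}-\mathit{lo}$ at the start of round $i\ge0$, and let $\gamma_i=g/2^i$. If the halves are not balanced, the environment starts the ratio test. Otherwise it selects the shorter half if $\ell_i\ge\gamma_i$, and the longer half if $\ell_i<\gamma_i$. This maintains
$$0.9\gamma_i-6\eta\ \le\ \ell_i\ \le\ 1.1\gamma_i+6\eta.\tag{5}$$
Initially $|\ell_0-g|\le2\eta$. In each round, the halves sum to $\ell_i$ up to $2\eta$, and copying a half adds an error of at most $2\eta$. If $\ell_i\ge\gamma_i$, then
$$0.45(\gamma_i-2\eta)-2\eta\ \le\ \ell_{i+1}\ \le\ \ell_i/2+3\eta.$$
If $\ell_i<\gamma_i$, then
$$\ell_i/2-3\eta\ \le\ \ell_{i+1}\ \le\ 0.55(\gamma_i+2\eta)+2\eta.$$
In both cases (5) follows for $i+1$. A win in round $i$ needs $|\ell_i-1|\le\eta$. By (5), this gives $0.93/1.1\le\gamma_i\le1.07/0.9$, and hence $g\in I_i$.

*Simulation.* The environment maintains that $g_j\in I_{i_j}$, where $i_j$ is the true value of counter $j$. This holds at the start. It forces the correct branch at zero tests, since $I_0$ lies below $2-\eta$ and every other $I_i$ lies above $1+\eta$.

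After a step, $o_j\in2^{i_j}[0.79,1.26]$. If $g_j/o_j\notin f_j[0.9,1.1]$, the environment starts the ratio test. If $g_j$ lies in no $I_i$, it starts the power test. In the remaining case, $g_j\in f_j2^{i_j}[0.71,1.39]$. This interval meets $I_i$ only if $2^i=f_j2^{i_j}$, so the invariant is preserved.

The timer drops by at most $1+\eta$ in each step. So it stays above $\eta$ up to and including the halting state, where the agent has no move. This proves Claim B.

**The property.** Boolean agent variables record the position in the finite control of the game. Take
$$\psi=\mathit{start}\wedge\mathsf X\big(\mathit{move}\ \mathsf U\ \mathit{win}\big).$$
Here $\mathit{move}$ is the disjunction, over all moves, of their Boolean conditions and constraints, and $\mathit{win}$ is the same disjunction over winning moves. This property is well-formed, and all constraints occur positively. The environment has one numeric variable $x$, used only in $\mathit{start}$. It remains to turn constraints into atoms.

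*Case (a).* Use the atom $v+d+\delta-u\ge0$ for $u\le v+d$, and put $r+\delta-x\ge0$ into $\mathit{start}$. Then $\psi[-\delta]$ describes the exact game with $r\ge x$ initially. In $\psi[\delta]$, constraints are violated by at most $2\delta\le\eta$, and the environment can force $r$ to be arbitrarily large. Claims A and B apply.

*Case (b).* Represent a register $u$ by a variable $\hat u$ standing for $2^u$, and let $\hat0=1$. For $u\le v+d$, use the atom
$$(1+16\delta)\,2^d\,\hat v-\hat u\ge0.\tag{6}$$
Put $2\hat r-x\ge0$ into $\mathit{start}$.

In the plays of Claim A, all these variables are positive integers and $\hat u\le2^d\hat v\le4\hat v$. The left side of (6) is then at least $4\delta\hat v\ge\delta\max(1,\hat u,\hat v)$. Choosing $\hat r\ge|x|$ satisfies the strengthened start atom. So $\psi[-\delta]$ is realizable if the machine runs forever.

Now consider moves allowed by $\psi[\delta]$. The weakened atom for $0\le u$ forces $\hat u\ge\frac12$ for every register at every instant. Hence $\max(1,\hat u,\hat v)\le\hat u+2\hat v$, and the weakened form of (6) gives
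$$(1-\delta)\,\hat u\ \le\ \big((1+16\delta)2^d+2\delta\big)\hat v\ \le\ (1+24\delta)\,2^d\,\hat v.$$
Since $\log_2\frac{1+24\delta}{1-\delta}<\eta$, the logarithms of the variables violate each constraint by less than $\eta$. For $x\ge1$, the weakened start atom forces $\hat r\ge x/3$, so the environment can make the timer arbitrarily large. By Claim B, $\psi[\delta]$ is unrealizable if the machine halts. ∎
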